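# A short proof of the Wasserstein guarantees for annealed Langevin dynamics in compositional simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin dynamics samples a multi-observation posterior by following bridging densities whose scores are assembled from single-observation scores. Touron, Cardoso, Arbel and Rodrigues (2026) bound its Wasserstein error under inexact scores, turn the bound into a tuning rule, and compare two composite scores in a Gaussian model. Their error bound rests on a theorem of Dalalyan and Karagulyan, which is proved with the Langevin diffusion. We prove the bound from scratch, using one Taylor expansion along a solution of Newton's equation. No Brownian motion or stochastic differential equation is needed. The hypotheses are unchanged, and the constant $1.65$ improves to $\sqrt2/3\approx0.47$. We also reduce the Gaussian comparison to two derivative ratios, which replaces its limiting regimes by explicit windows.

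## 1 Introduction

Compositional simulation-based inference targets the posterior $p(\theta\mid x_{1:n})\propto\lambda(\theta)^{1-n}\prod_ip(\theta\mid x_i)$, where $\lambda$ is the prior. It uses only the scores of the diffused prior $\lambda_t$ and of the diffused single-observation posteriors $p_t(\cdot\mid x_i)$. Touron et al. [1] study two ways of combining them, which go back to Geffner et al. [2] and Linhart et al. [3]:

$$s_t^G=\sum_{i=1}^n\nabla\log p_t(\cdot\mid x_i)+(1-n)\nabla\log\lambda_t,\tag{1}$$

$$s_t^L=\Lambda_t^{-1}\Big(\sum_{i=1}^n\Sigma_{t,i}^{-1}\nabla\log p_t(\cdot\mid x_i)+(1-n)\Sigma_{t,\lambda}^{-1}\nabla\log\lambda_t\Big).\tag{2}$$

Here $\Sigma_{t,i}$ and $\Sigma_{t,\lambda}$ are the covariances of the Gaussian backward kernels, and $\Lambda_t=\sum_i\Sigma_{t,i}^{-1}+(1-n)\Sigma_{t,\lambda}^{-1}$. The densities with these scores are written $\pi_t^G$ and $\pi_t^L$.

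Given levels $0=t_0<\dots<t_T=1$ and bridging densities $\pi_{t_p}$, annealed Langevin dynamics draws $\theta_T^{(0)}\sim\pi_{t_T}=\mathcal N(0,I_d)$. For $p=T-1,\dots,0$ it then runs $k_p$ steps of the unadjusted Langevin algorithm (ULA):

$$\theta_p^{(j+1)}=\theta_p^{(j)}+h_p\,s_p(\theta_p^{(j)})+\sqrt{2h_p}\,z_p^{(j)},\qquad\theta_p^{(0)}=\theta_{p+1}^{(k_{p+1})}.\tag{3}$$

The $z_p^{(j)}$ are independent standard Gaussian vectors, $s_p$ approximates $\nabla\log\pi_{t_p}$, and $k_T=0$.

The main result of [1], its Proposition 2, bounds the Wasserstein error of (3). Its analytic content is imported from Theorem 4 of Dalalyan and Karagulyan [4]. That proof couples ULA with a stationary Langevin diffusion. It needs the existence of the diffusion, the invariance of the target, a second-moment bound on the score, and an estimate of the diffusion's increments.

Two recent short analyses are sharper in the condition number [5] and in the step size [6]. Both still use the diffusion, together with three auxiliary lemmas in [5] and spectral calculus in [6]. Their ULA bounds are stated for exact scores and for a smaller range of step sizes than [1] allows.

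We compare ULA with Hamiltonian dynamics instead. The ingredients are known:

- A Langevin step is a single leapfrog step (Neal [7, Section 5.2]), and the leapfrog position is a second-order Taylor polynomial (see Mangoubi and Vishnoi [8]).
- The stationary Hamiltonian flow serves as a reference process for unadjusted Hamiltonian Monte Carlo in Durmus and Eberle [9] and Chen et al. [10]. These are the arguments closest to ours.
- Splitting the error into a contraction and a local error follows [4].

Our observation is that the one-step case of this comparison already gives the whole bound used in [1]. With one step there is no trajectory along which to propagate errors, and the only contraction needed is that of gradient descent.

**Contributions.** No result of [1] or [4] is used in the proofs.

**(i) Error bounds (Section 2).** We prove Propositions 1 and 2 of [1], with a smaller constant, from Liouville's theorem and Taylor's formula.

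**(ii) Tuning rule (Section 3).** The rule of [1] follows, and its accuracy constraint on the step size is relaxed by a factor of more than twelve.

**(iii) Gaussian comparison (Section 4).** We prove Proposition 3, Corollary 1 and Proposition 4 of [1]. The last has the longest proof in [1], a sign analysis of several auxiliary polynomials. One change of variable removes that analysis.

## 2 Wasserstein error bounds from Hamiltonian dynamics

We call $\pi\propto e^{-V}$ on $\mathbb R^d$ *$m$-log-concave and $M$-smooth* if $mI_d\preceq\nabla^2V\preceq MI_d$, with $0<m\le M$. We take $V\in C^2$ for convenience; Appendix A.6 shows that a Lipschitz gradient suffices. We write $\mathcal L(Y)$ for the law of $Y$, and $\|Y\|_{L^2}=(\mathrm E|Y|^2)^{1/2}$.

**Lemma 1 (One Langevin step).** *Let $\pi$ be $m$-log-concave and $M$-smooth, and let $0<h\le2/(m+M)$. Let $\theta$ be square integrable, let $z\sim\mathcal N(0,I_d)$ be independent of $\theta$, and set $\theta^+=\theta+hs(\theta)+\sqrt{2h}\,z$. If $\|s(\theta)-\nabla\log\pi(\theta)\|_{L^2}\le\epsilon$, then*

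$$\mathcal W_2(\mathcal L(\theta^+),\pi)\le(1-mh)\,\mathcal W_2(\mathcal L(\theta),\pi)+\tfrac{\sqrt2}{3}Mh^{3/2}\sqrt d+h\epsilon .$$

The proof is in Appendix A.1. The error bounds and the tuning rule follow by iterating this inequality.

As in [1, Appendix A.1], the score error is measured along the iterates. We assume throughout that

$$\|s_p(\theta_p^{(j)})-\nabla\log\pi_{t_p}(\theta_p^{(j)})\|_{L^2}\le\epsilon_{\rm DSM}\qquad(0\le p<T,\ 0\le j<k_p).$$

Fix any $C\ge\sqrt2/3$, and put

$$e_p=\mathcal W_2(\mathcal L(\theta_p^{(k_p)}),\pi_{t_p}),\qquad\Delta_p=\mathcal W_2(\pi_{t_{p+1}},\pi_{t_p}),$$

$$\rho_p=(1-m_ph_p)^{k_p},\qquad B_p=C\,\frac{M_p}{m_p}\sqrt{h_pd}+\frac{\epsilon_{\rm DSM}}{m_p}.$$

**Proposition 1 (Error at one level).** *If $\pi_{t_p}$ is $m_p$-log-concave and $M_p$-smooth, and $0<h_p\le2/(m_p+M_p)$, then*

$$e_p\le\rho_p(e_{p+1}+\Delta_p)+B_p .$$

**Proposition 2 (Error after all levels).** *If these hypotheses hold for every $p\in\{0,\dots,T-1\}$, then*

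$$\mathcal W_2(\mathcal L(\theta_0^{(k_0)}),\pi_{t_0})\le\sum_{p=0}^{T-1}\Big(\Delta_p\prod_{i=0}^{p}\rho_i+B_p\prod_{i=0}^{p-1}\rho_i\Big).$$

Both are proved in Appendix A.2. Taking $C=1.65$ gives the statements of [1].

## 3 Choosing the step sizes and the numbers of steps

Fix an accuracy $\gamma>0$ and a weight $\omega\in(0,1)$ with $\omega\gamma>\epsilon_{\rm DSM}/m_p$ for all $p$.

**Corollary 1 (Tuning rule).** *Suppose that, for each $p<T$, the density $\pi_{t_p}$ is $m_p$-log-concave and $M_p$-smooth, and that*

$$0<h_p\le\min\left(\frac{(\omega\gamma-\epsilon_{\rm DSM}/m_p)^2}{C^2d}\,\frac{m_p^2}{M_p^2},\ \frac2{m_p+M_p}\right),\qquad(1-m_ph_p)^{k_p}\le\frac{(1-\omega)\gamma}{\gamma+\Delta_p}.\tag{4}$$

*Then $e_p\le\gamma$ at every level.*

The proof is in Appendix A.2. With $C=1.65$, and after taking logarithms in the second condition, (4) is the rule of [1, Section 3]. With $C=\sqrt2/3$, the first entry of the minimum is about $12.25$ times larger.

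## 4 Comparing the two composite scores in a Gaussian setting

Following [1], take the prior $\mathcal N(0,I_d)$, the likelihood $\mathcal N(x;\theta,\Sigma)$ with $\Sigma\succ0$, and $\epsilon_{\rm DSM}=0$. The forward kernel is $\mathcal N(\sqrt{\alpha_t}\,\theta,v_tI_d)$, where $v_t=1-\alpha_t$ and $\alpha_t$ decreases continuously and strictly from $1$ to $0$. We often drop the index $t$.

### 4.1 The two families of bridging densities

Work in an orthonormal eigenbasis of $\Sigma$. For a coordinate with eigenvalue $\sigma$, let $y$ be the corresponding coordinate of $\sum_ix_i$, and set

$$b=\frac y{\sigma+n},\qquad c=\frac n{\sigma+n},\qquad r=\frac{\sigma+1}{\sigma+n},\qquad u=r+(1-r)\alpha=1-(1-r)v .$$

Note that $1/n\le r\le u\le1$. The two families differ only through $u$.

**Lemma 2 (Coordinate form).** *The densities $\pi_t^L$ and $\pi_t^G$ are products over the coordinates, with respective factors*

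$$\mathcal N\big(b\sqrt\alpha,\ 1-c\alpha\big)\qquad\text{and}\qquad\mathcal N\big(b\sqrt\alpha/u,\ 1-c\alpha/u\big).$$

*The precisions of these factors are*

$$P^L=\frac{\sigma+n}{\sigma+nv}=1+\frac{n\alpha}{\sigma+nv},\qquad P^G=\frac{(\sigma+n)u}{\sigma+v}=1+\frac{n\alpha}{\sigma+v}.\tag{5}$$

The computation is in Appendix A.3.

### 4.2 Step sizes

Let $m^G,M^G$ and $m^L,M^L$ be the smallest and largest precisions of the two densities. Let $h^G$ and $h^L$ be the largest step sizes that (4) allows.

**Proposition 3 (Constants and step sizes).** *Put $g(\sigma)=\dfrac{n(n-1)\alpha v}{(\sigma+v)(\sigma+nv)}\ge0$. For every $t$,*

$$M^G=M^L+g(\sigma_{\min}),\qquad m^G=m^L+g(\sigma_{\max}),\qquad\frac{m^G}{M^G}\le\frac{m^L}{M^L},\qquad h^G\le h^L .$$

The proof is in Appendix A.4.

### 4.3 Numbers of steps

Write $\Delta_p^G$ and $\Delta_p^L$ for the distances between consecutive densities. Write $k_p^G$ and $k_p^L$ for the smallest integers that (4) allows.

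**Proposition 4 (Distances between consecutive densities).** *The following hold for all $d$, $\Sigma$ and $x_{1:n}$.*

*(a) If $v_{t_{p+1}}\le\min(1/3,\,2/n)$, then $\Delta_p^G\le\Delta_p^L$. With a common step size, $k_p^G\le k_p^L$.*

*(b) If $\alpha_{t_p}\le1/(3n)$, then $\Delta_p^G\ge\Delta_p^L$. With a common step size and the common constant $m_p=\min(m^G,m^L)$, one has $k_p^G\ge k_p^L$.*

The proof is in Appendix A.5. Parts (a) and (b) are the regimes $t\to0$ and $t\to1$ of [1, Proposition 4], whose proof also takes both levels near the endpoint. Here the windows are explicit and depend only on $n$.

The common step size and the common constant are the conventions under which [1] derives its step counts. Appendix A.6 shows that the step-count comparisons can fail without them. The comparison of the *total* numbers of steps rests on experiments in [1], and we make no claim about it.

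## 5 Conclusion

A ULA step started from the target is the second-order Taylor polynomial of a Hamiltonian trajectory that preserves the target. The third derivative of that trajectory has $L^2$ norm at most $M\sqrt d$. These two facts and the contraction of gradient descent give the error bounds and the tuning rule of [1]. The argument keeps the order $(M/m)\sqrt{hd}$ of the bias, and does not recover the sharper exact-score rates of [5, 6].

## References

[1] C. Touron, G. V. Cardoso, J. Arbel and P. L. C. Rodrigues. Theoretical guidelines for annealed Langevin dynamics in compositional simulation-based inference. arXiv:2605.21253, 2026.

[2] T. Geffner, G. Papamakarios and A. Mnih. Compositional score modeling for simulation-based inference. *ICML*, 2023. arXiv:2209.14249.

[3] J. Linhart, G. V. Cardoso, A. Gramfort, S. Le Corff and P. L. C. Rodrigues. Diffusion posterior sampling for simulation-based inference in tall data settings. arXiv:2404.07593, 2024.

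[4] A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Process. Appl.* 129(12):5278–5311, 2019.

[5] A. S. Dalalyan and A. Karagulyan. Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413, 2026.

[6] F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

[7] R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011. Section numbers refer to arXiv:1206.1901.

[8] O. Mangoubi and N. K. Vishnoi. Dimensionally tight bounds for second-order Hamiltonian Monte Carlo. arXiv:1802.08898, 2018.

[9] A. Durmus and A. Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *Ann. Appl. Probab.* 34(4):3435–3468, 2024.

[10] Y. Chen, X. Cheng, J. Niles-Weed and J. Weare. Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin. arXiv:2607.15208, 2026.

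## A Proofs

### A.1 Proof of Lemma 1

We use Liouville's theorem: the flow of a $C^1$, globally Lipschitz, divergence-free vector field preserves Lebesgue measure.

**A stationary trajectory.** Couple $X\sim\pi$ optimally with $\theta$, and take $z$ independent of $(\theta,X)$. Solve

$$q''(\tau)=-\nabla V(q(\tau)),\qquad q(0)=X,\quad q'(0)=z .$$

Liouville's theorem applies to the field $(q,w)\mapsto(w,-\nabla V(q))$. Its flow also conserves $H=V(q)+|w|^2/2$, so it preserves the law with density proportional to $e^{-H}$. Hence $(q(\tau),q'(\tau))\sim\pi\otimes\mathcal N(0,I_d)$ for every $\tau$, and

$$\|q'''(\tau)\|_{L^2}=\|\nabla^2V(q(\tau))\,q'(\tau)\|_{L^2}\le M\sqrt d .$$

**Taylor's formula.** Put $\ell=\sqrt{2h}$ and $F(x)=x-h\nabla V(x)$. Then

$$q(\ell)=F(X)+\sqrt{2h}\,z+R,\qquad R=\int_0^\ell\frac{(\ell-\tau)^2}2\,q'''(\tau)\,d\tau .$$

By Minkowski's inequality, $\|R\|_{L^2}\le\frac{\ell^3}6M\sqrt d=\frac{\sqrt2}3Mh^{3/2}\sqrt d$.

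**Subtraction.** The noise cancels in the difference

$$\theta^+-q(\ell)=F(\theta)-F(X)+h\big(s(\theta)+\nabla V(\theta)\big)-R .$$

The Jacobian of $F$ is symmetric with spectrum in $[1-Mh,\,1-mh]$, and $Mh-1\le1-mh$. So $F$ is $(1-mh)$-Lipschitz. Since $q(\ell)\sim\pi$, taking $L^2$ norms proves the lemma. ∎

### A.2 Proofs of Propositions 1 and 2 and of Corollary 1

*Proposition 1.* By the triangle inequality, level $p$ starts within distance $e_{p+1}+\Delta_p$ of $\pi_{t_p}$. By Lemma 1, each step turns a distance $\delta$ into at most $(1-m_ph_p)\delta+m_ph_pB_p$. After $k_p$ steps,

$$e_p\le\rho_p(e_{p+1}+\Delta_p)+(1-\rho_p)B_p .\qquad∎$$

*Proposition 2.* Multiply the inequality of Proposition 1 by $\rho_0\cdots\rho_{p-1}$ and sum over $p$. The terms in $e_1,\dots,e_{T-1}$ cancel, and $e_T=0$. ∎

*Corollary 1.* Condition (4) gives $B_p\le\omega\gamma$ and $\rho_p(\gamma+\Delta_p)\le(1-\omega)\gamma$. By Proposition 1, $e_{p+1}\le\gamma$ therefore implies $e_p\le\gamma$. The induction starts from $e_T=0$. ∎

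### A.3 Proof of Lemma 2

All matrices are diagonal in the chosen basis, so we treat one coordinate. The posterior given $x_i$ is $\mathcal N\big(\frac{x_i}{\sigma+1},\frac\sigma{\sigma+1}\big)$. Its diffused version has score $(\sqrt\alpha\,x_i-(\sigma+1)\theta)/(\sigma+v)$, and the diffused prior has score $-\theta$.

Conditioning on the diffused variable adds $\alpha/v$ to a precision. Thus

$$\Sigma_{t,i}^{-1}=\frac1\sigma+\frac1v,\qquad\Sigma_{t,\lambda}^{-1}=\frac1v,\qquad\Lambda_t=\frac n\sigma+\frac1v .$$

Substituting in (1) and (2), and using $(\sigma+n)u=\sigma+v+n\alpha$, gives

$$s_t^G(\theta)=\frac{\sqrt\alpha\,y-(\sigma+n)u\,\theta}{\sigma+v},\qquad s_t^L(\theta)=\frac{\sqrt\alpha\,y-(\sigma+n)\,\theta}{\sigma+nv}.$$

These are the scores of the stated Gaussians. At $v=0$ both reduce to the score of the posterior. ∎

### A.4 Proof of Proposition 3

By (5), both precisions are nonincreasing in $\sigma$, and $P^G-P^L=g(\sigma)$. This gives the two identities. The ratio

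$$\frac{P^G}{P^L}=1+\frac{n(n-1)\alpha v}{(\sigma+v)(\sigma+n)}\tag{6}$$

is also nonincreasing in $\sigma$. Hence $M^G/M^L\ge m^G/m^L\ge1$. It follows that $m^G/M^G\le m^L/M^L$, and that each entry of the minimum in (4) is no larger for $G$ than for $L$. ∎

### A.5 Proof of Proposition 4

For two products of one-dimensional Gaussians, with means $\mu_i,\tilde\mu_i$ and standard deviations $\varsigma_i,\tilde\varsigma_i$,

$$\mathcal W_2^2=\sum_i\big[(\mu_i-\tilde\mu_i)^2+(\varsigma_i-\tilde\varsigma_i)^2\big].$$

Indeed, Cauchy–Schwarz gives the lower bound, and using the same standard Gaussian vector for both laws attains it. So it suffices to compare the increments of $\mu$ and $\varsigma$ in one coordinate.

Differentiating the formulas of Lemma 2 in $\alpha$ gives

$$d\mu^G=A\,d\mu^L,\qquad d\varsigma^G=S\,d\varsigma^L,\qquad\text{where}\qquad A=\frac{2r-u}{u^2},\quad S=\frac r{u^2}\sqrt{\frac{P^G}{P^L}} .$$

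Both $\mu^L$ and $\varsigma^L$ are monotone in $\alpha$. By integration, it is enough to show that $|A|,S\le1$ throughout window (a), and that $A,S\ge1$ throughout window (b).

The quotient $(\sigma+nv)/(\sigma+v)$ is nondecreasing in $v$ and equals $1/r$ at $v=1$. So (5) gives $1\le P^G/P^L\le u/r$, and therefore

$$r/u^2\le S\le\sqrt{r/u^3}.$$

**Window (a).** Since $v\le1/3$, Bernoulli's inequality gives $u^3\ge1-3(1-r)v\ge r$. Hence $S\le1$. Also $u+u^2\ge2u^3\ge2r$, which says $A\le1$. Finally $u-u^2\le1-u\le v\le2/n\le2r$, which says $A\ge-1$.

**Window (b).** Since $3\alpha\le1/n\le r$,

$$u+u^2\le r+r^2+3(u-r)=r+r^2+3\alpha(1-r)\le2r .$$

Hence $A\ge1$. Because $u\ge r$, we also have $S\ge r/u^2\ge A$.

**Step counts.** The least $k$ with $(1-mh)^k\le(1-\omega)\gamma/(\gamma+\Delta)$ is nondecreasing in $\Delta$ and nonincreasing in $mh$. In (a), $h$ is shared, $m^G\ge m^L$ and $\Delta_p^G\le\Delta_p^L$. In (b), $mh$ is shared and $\Delta_p^G\ge\Delta_p^L$. Both claims follow. ∎

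### A.6 Remarks on the hypotheses

**Regularity.** Lemma 1 remains true if $V$ is only $m$-strongly convex with $M$-Lipschitz gradient. Let $V_\eta(x)=\mathrm EV(x+\eta Z)$, with $Z\sim\mathcal N(0,I_d)$. This function is smooth, has the same constants $m$ and $M$, and satisfies

$$0\le V_\eta-V\le M\eta^2d/2,\qquad|\nabla V_\eta-\nabla V|\le M\eta\sqrt d .$$

Apply the lemma to $\pi_\eta\propto e^{-V_\eta}$, with the same $s$ and with error $\epsilon+M\eta\sqrt d$. As $\eta\to0$, the ratio $\pi_\eta/\pi$ tends to $1$ uniformly. So $\mathcal W_2(\pi_\eta,\pi)\to0$, and the inequality passes to the limit.

**The conventions in Proposition 4.** Suppose instead that each sampler uses its own constants and its own largest step size. Fix $t_p\in(0,1)$ and let $\gamma\to0$, with $t_{p+1}$ so close to $t_p$ that $\Delta_p^G,\Delta_p^L=o(\gamma)$. Then (4) gives

$$\frac{k_p^L}{k_p^G}\longrightarrow\frac{(m^G/m^L)^3}{(M^G/M^L)^2}.$$

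Take $n=2$ and use (6).

- For $d=1$, the limit exceeds $1$ at every $t_p\in(0,1)$. This reverses the step-count comparison in (b).
- For $\Sigma=\mathrm{diag}(1,2)$, the limit is $1-\frac7{12}v+O(v^2)$. For small $v>0$, this reverses the step-count comparison in (a).

The comparisons of the distances $\Delta_p$ do not depend on these conventions.
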